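\documentclass[11pt]{article}
\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bfseries Learned Stability Margins Are Optimistic:\\
One-Sided Bias, a Fourth-Root Law, and the Resolution Limit\\
for Rational Fits of Fractional Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
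A positive rational memory layer comes with an exact stability certificate: its branching ratio is below one. The certificate describes the learned model. We ask what it says about the system that generated the data, when the layer is trained by least squares on a finite time window. For every subcritical completely monotone kernel with infinitely many relaxation rates, every window and every pole count $N$, each nondegenerate stationary point of the loss underestimates the branching ratio. For the tempered fractional kernel with parameters $(\alpha,\theta)$ on $[0,T]$, we determine the bias of the optimal fit, including its constant:
\[
1-\rho_N/\rho\sim 2\sin(\pi\alpha)\exp\!\big(-\sqrt{8\theta T}\,[(5-2\alpha)N]^{1/4}\big).
\]
The prediction error is exponential in $-N^{1/2}$, so the stability coordinate converges on a much slower scale. A system that is supercritical by $\eta$ is fitted by subcritical models until $N$ is of order $\log^4(1/\eta)$. We also show that a response known to accuracy $\eps$ determines the branching ratio, among all $\theta$-tempered completely monotone kernels, with worst-case error asymptotic to $2\rho\sin(\pi\alpha)\exp(-\sqrt{(8\theta T/\pi)\log(1/\eps)})$. Least squares attains this worst case. It is asymptotically the most optimistic of all the kernels that fit the data equally well.
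\end{abstract}

\section{Introduction}
\label{sec:intro}

Pole--residue operators and linear state-space layers represent memory by a finite sum of exponentials \citep{cao2024,gu2022}. In a self-exciting system the learned kernel $k$ sits inside a feedback loop,
\begin{equation}
\label{eq:volterra}
\lambda'(t)=-c\lambda(t)+\int_0^t k(t-s)\lambda(s)\,ds+f(t),\qquad \lambda(0)=0,\quad c>0.
\end{equation}
For $k\ge0$, stability is decided by the branching ratio $\rho(k)=c^{-1}\int_0^\infty k$. Herrera-Mar\'in \citep{herrera2026flno} used this threshold to build operators that are stable by construction. He then compared a three-parameter fractional layer (fLNO) with a positive rational layer on data generated by \eqref{eq:volterra}. At $\rho=0.97$ the rational layer predicted better, but it reported a branching ratio of $0.885$. Its margin $1-\rho$ was almost four times the true one.

This experiment raises a question that neither an approximation theorem nor a certificate answers. Suppose that the data are unlimited and exact, and that training runs to convergence. \emph{On which side of the true margin does the learned margin lie, and how far from it?}

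The side is fixed by positivity. A trained response crosses the true one as often as Descartes' rule allows, and all the crossings occur inside the window. After the window it stays below the truth.

The distance is fixed by a competition between two effects. A fit with error $e^{-L}$ on $[0,T]$ has, at a late time $t$, a relative kernel error of about $e^{-2TL/(\pi t)}$. The kernel itself decays like $e^{-\theta t}$. The product peaks at $t\asymp\sqrt L$, where it equals $\exp(-\sqrt{8\theta TL/\pi})$. Since $N$ poles give $L\asymp\sqrt N$, a fourth root appears. We prove that this heuristic gives the exact exponent, and that the remaining factor is the constant $2\sin\pi\alpha$.

\subsection{Contributions}

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=1.05cm,itemsep=2pt]
\item \textbf{One-sided bias} (Theorem~\ref{thm:sign}). Every nondegenerate stationary fit underestimates the growth exponent and all future values of the impulse response. If $\rho\le1$, it also underestimates $\rho$. The statement is not asymptotic and covers general completely monotone memory.
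\item \textbf{Exact fourth-root law} (Theorem~\ref{thm:bias} and Corollary~\ref{cor:false}). For tempered fractional memory we find the bias up to a factor $1+o(1)$, uniformly through criticality. This gives the pole count at which a weak instability becomes visible.
\item \textbf{Exact resolution limit} (Theorem~\ref{thm:modulus}). We find the local modulus of continuity of $\rho$ as a function of the finite-window solution operator, again with its constant. The least-squares fits are asymptotically extremal for it.
\end{enumerate}

\subsection{Related work}

\emph{Branching ratios under long memory.} The gap between prediction and identification was observed numerically in \citep{herrera2026flno}. Minimax rates for $\rho$ from one long stationary Hawkes record are proved in \citep{herrera2026minimax}, which also discusses and simulates the bias of exponential-sum fits. The obstruction there is that arbitrarily slow relaxation is confounded with immigration. In our rate theorems the forcing is known and no kernel rate is slower than $\theta$, so that obstruction is absent.

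\emph{Exponential sums.} Positivity and interpolation properties of best approximations to completely monotone functions go back to Kammler \citep{kammler1979} and Braess \citep{braess1986}. Our zero counting is that of the Markov--Krein theory \citep{karlin1966}. On an infinite horizon, $H^2$-optimal reduction of a symmetric system interpolates the transfer function and has a one-signed error on the positive axis \citep{flagg2012}. On a finite window, stationarity no longer gives those interpolation conditions, and Theorem~\ref{thm:sign} needs a different argument. Root-exponential approximation rates are well established \citep{newman1964,stahl2003,braess2005,song2026}. We use one only as a tool, and derive the version we need by the method of Newman and Ganelius \citep{newman1964,ganelius1976}.

\emph{Extrapolation.} The closest result to Theorem~\ref{thm:modulus} is that of Brown and Grabovsky \citep{brown2024}. They show that the worst discrepancy at a fixed $t>T$, over pairs of completely monotone functions that are $\eps$-close on $[0,T]$, is $\eps^{(2/\pi)\arcsin(T/t)+o(1)}$. They also pose the local problem at a given function and solve it for a single exponential. The heuristic above uses their exponent. The branching ratio is governed by times that diverge as $\eps\to0$, where a fixed-time exponent gives no estimate. We solve the local problem for this functional at a kernel with continuous spectrum. The constant comes from an outer function, as in Szeg\H{o}'s theory \citep{szego1975}.

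\subsection{Notation and organization}

A hat denotes the Laplace transform. The tempered fractional kernel is $g_{\alpha,\theta}(t)=t^{-\alpha}e^{-\theta t}/\Gamma(1-\alpha)$, with $0<\alpha<1$, $\theta>0$ and symbol $(\xi+\theta)^{\alpha-1}$. We write $A\sim B$ for $A/B\to1$. Zeros are counted with multiplicity. Section~\ref{sec:setting} defines the training problem, Sections~\ref{sec:sign} and~\ref{sec:rates} give the results, and Section~\ref{sec:discussion} states limitations. The longer proofs are in the appendices.

\section{Positive rational operators trained on a finite window}
\label{sec:setting}

\begin{definition}[Kernel classes]
For $\theta\in\R$, let $\mathcal M_\theta$ consist of the kernels $\int_{[\theta,\infty)}e^{-rt}\,d\mu(r)$ with $\mu\ge0$ and $\int(1+|r|)^{-1}d\mu<\infty$. For $N\ge1$ the \emph{positive rational class} is
\[
\mathcal K_N=\Big\{\sum_{j=1}^N\beta_je^{-r_jt}:\ \beta_j\ge0,\ r_j\in\R\Big\}.
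\]
\end{definition}

We impose neither $r_j>0$ nor subcriticality, so a fit is free to report an instability. The solution operator of \eqref{eq:volterra} is $\mathcal S_kf=R_k*f$, where $\wh R_k(\xi)=(\xi+c-\wh k(\xi))^{-1}$. The damping $c$ is known. Fix $T>0$ and put
\[
\langle f,g\rangle=\int_0^T(T-t)f(t)g(t)\,dt,\qquad \|f\|^2=\langle f,f\rangle .
\]
Then $\|R_k-R_{\wt k}\|$ is the Hilbert--Schmidt norm of $\mathcal S_k-\mathcal S_{\wt k}$ on $L^2(0,T)$. Its square is the expected squared response error under white-noise forcing.

\begin{definition}[Fits]
A \emph{least-squares fit} of $k$ is a minimizer of $\|R_k-R_{\wt k}\|$ over $\wt k\in\mathcal K_N$. The minimum is denoted by $\eps_N$. A \emph{stationary fit} is an element of $\mathcal K_N$ with all $\beta_j>0$ and $r_1<\dots<r_N$ at which the gradient of $\|R_k-R_{\wt k}\|^2$ in $(\beta,r)$ vanishes.
\end{definition}

The following standard change of coordinates removes the feedback loop.

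\begin{lemma}[Relaxation measure]
\label{lem:nu}
If $k\in\mathcal M_\theta$, then $R_k(t)=\int e^{-st}d\nu_k(s)$ for a probability measure $\nu_k$ with mean $c$ and at most one support point below $\theta$. The map $k\mapsto\nu_k$ is a bijection from positive sums of exactly $n$ exponentials onto probability measures with mean $c$ and exactly $n+1$ atoms. The atoms satisfy $s_0<r_1<s_1<\dots<r_n<s_n$.
\end{lemma}

\begin{proof}
The function $D(\xi)=\xi+c-\wh k(\xi)$ maps the upper half-plane into itself, and $D(iy)/(iy)\to1$. Hence $1/D=\int(\xi+s)^{-1}d\nu_k$ for a probability measure $\nu_k$. On $(-\theta,\infty)$ the function $D$ is real and increasing, so it has at most one zero there. The mean is $\lim_{\xi\to+\infty}\xi(1-\xi/D(\xi))=c$. Conversely, the transform of a probability measure with $n+1$ atoms and mean $c$ has $n$ interlacing simple zeros. Partial fractions give its reciprocal the form $\xi+c-\sum\beta_j/(\xi+r_j)$ with $\beta_j>0$.
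\end{proof}

For the true kernel we write $R$, $\nu$, $\rho$ and $s_*=\min\operatorname{supp}\nu$, so that $-s_*$ is the growth exponent. For a fit we write $k_N$, $R_N$, $\nu_N$, $\rho_N$ and $s_0<\dots<s_N$.

\section{One-sidedness of the learned margin}
\label{sec:sign}

\begin{theorem}[Every stationary fit is optimistic]
\label{thm:sign}
Let $k\in\mathcal M_0$ be integrable and not a finite exponential sum. Let $T>0$ and $N\ge1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=0.85cm]
\item Least-squares fits exist, and each of them is a stationary fit.
\item For every stationary fit, $R-R_N$ has exactly $2N$ positive zeros $t_1<\dots<t_{2N}$. They are simple and lie in $(0,T)$. Moreover $s_0>s_*$, and $R_N(t)<R(t)$ for all $t\ge T$.
\item If $\rho\le1$, every stationary fit has $r_1>0$ and $\rho_N<\rho$.
\end{enumerate}
\end{theorem}

We use two forms of Descartes' rule \citep[Part~V, Ch.~1]{polya1976}. For a finite real multiset $Z$, let $V_Z$ be the span of the functions $s^ie^{-zs}$ with $z\in Z$ and $i$ less than the multiplicity of $z$.
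\begin{enumerate}[label=(D\arabic*),leftmargin=1.1cm]
\item A nonzero element of $V_Z$ has at most $|Z|-1$ real zeros.
\item If a nonzero continuous function on $(0,\infty)$ changes sign at most $n$ times, its Laplace transform has at most $n$ real zeros inside its interval of absolute convergence.
\end{enumerate}

\begin{lemma}[Markov--Krein comparison]
\label{lem:mk}
Let $\omega$ be a positive measure whose support is infinite and bounded below, and let $\wt\omega$ be a positive measure consisting of $n$ atoms. Suppose that $\Delta(t)=\int e^{-st}d(\omega-\wt\omega)$ converges for $t>0$. If $\omega$ has finite mass and mean, count also a zero at $t=0$, with multiplicity at most two. Then $\Delta$ has at most $2n$ zeros. If it has exactly $2n$, then:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.85cm]
\item $\Delta>0$ to the right of its last zero;
\item $\omega$ has mass strictly below the first atom of $\wt\omega$, and strictly between the first two;
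\item if $m$ is bounded and $f(t)=\int e^{-st}m\,d\omega$ vanishes at these zeros, then $\inf m\le f/\Delta\le\sup m$ wherever $\Delta\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $Z$ is a multiset of zeros, then $\omega-\wt\omega$ annihilates $V_Z$. If $|Z|=2n+1$, some nonzero $P\in V_Z$ has double zeros at the atoms. By (D1) it has no others, so $\int P\,d\omega\ne0=\int P\,d\wt\omega$, a contradiction.

Let $|Z|=2n$ and $t\notin Z$. Subtract from $e^{-st}$ its Hermite interpolant in $V_Z$ at the doubled atoms. By (D1) the difference $P_t$ has constant sign. We have $\Delta(t)=\int P_t\,d\omega$ and $f(t)=\int P_tm\,d\omega$, which gives (c). If $t>\max Z$, then $P_t(s)\to+\infty$ as $s\to-\infty$, which gives (a).

For (b), take $P\in V_Z$ with a simple zero at the first atom and double zeros at the others. It changes sign only at the first atom, and $\int P\,d\omega=0$. For the second claim, remove one element of $Z$ and prescribe simple zeros at the first two atoms.
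\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Part (i) is proved in Appendix~\ref{app:exist}. Let $k_N$ be a stationary fit and put $E=R-R_N$. By Lemma~\ref{lem:nu}, $\nu$ has infinite support and $E(0)=E'(0)=0$.

\emph{Crossings.} The parameter derivatives of $\wh R_N$ are nonzero multiples of $\wh R_N^2/(\xi+r_j)$ and $\wh R_N^2/(\xi+r_j)^2$. They span the functions $p(\xi)/\prod_i(\xi+s_i)^2$ with $\deg p\le2N-1$. Stationarity therefore says that $E$ is orthogonal to
\[
\mathcal T=\big\{\phi\in\operatorname{span}\{e^{-s_it},te^{-s_it}\}_{i=0}^N:\ \phi(0)=\phi'(0)=0\big\}.
\]
Suppose that $E$ has only $j<2N$ sign changes in $(0,T)$. Some nonzero $\phi\in\mathcal T$ vanishes at these points and to order $2N+1-j$ at $0$. By (D1), $E\phi$ has constant sign on $(0,T)$, which contradicts orthogonality. So $E$ has $2N$ sign changes in $(0,T)$ and a double zero at $0$. Lemma~\ref{lem:mk} with $n=N+1$ gives (ii).

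\emph{A dual function.} Put $F(s)=\langle E,e^{-s\,\cdot}\rangle$. On the span in the definition of $\mathcal T$ we have $\langle E,\phi\rangle=\ell_0\phi(0)-\ell_1\phi'(0)$ for some constants $\ell_0,\ell_1$. Hence $\Phi(s)=F(s)-\ell_0-\ell_1s$ has double zeros at $s_0,\dots,s_N$. By (D2), $F''$ has at most $2N$ zeros, so $\Phi$ has no further zeros. Since $\nu-\nu_N$ annihilates affine functions, $\int\Phi\,d\nu=\int F\,d(\nu-\nu_N)=\|E\|^2$. Thus
\begin{equation}
\label{eq:dual}
\Phi\ge0\ \text{ on }\R,\qquad \int\Phi\,d\nu=\|E\|^2 .
\end{equation}

As $F(+\infty)=0$, we have $\ell_1\le0$. If $\ell_1=0$, then $F'$ has $2N+1$ zeros, against (D2). So $\ell_0+\ell_1s=|\ell_1|(\sigma-s)$ for some $\sigma$, with $\ell_1\ne0$. Suppose that $\sigma<s_0$. Then the derivative of $F(s)/(s-\sigma)=\Phi(s)/(s-\sigma)-|\ell_1|$ has at least $2N+1$ zeros in $(\sigma,\infty)$. This derivative is the Laplace transform of
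\[
-te^{\sigma t}\int_0^{\min(t,T)}e^{-\sigma v}(T-v)E(v)\,dv,
\]
which has at most $2N$ sign changes. This again contradicts (D2). Hence $\sigma\ge s_0$, and $F(s)>0$ for all $s<s_0$.

\emph{The branching ratio.} If $\rho\le1$, then $\xi+c-\wh k(\xi)>0$ for $\xi>0$, so $r_1>s_0>s_*\ge0$. Writing $(T-t)^{-1}=\int_0^\infty e^{-v(T-t)}dv$ gives
\[
\int_0^TE(t)\,dt=\int_0^\infty e^{-vT}F(-v)\,dv>0 .
\]
Together with (ii) this yields $\int_0^\infty R_N<\int_0^\infty R\le\infty$. The two integrals are $[c(1-\rho_N)]^{-1}$ and $[c(1-\rho)]^{-1}$, which proves (iii).
\end{proof}

\begin{remark}[The certificate is inactive at the optimum]
Suppose that the true system satisfies a prescribed margin, $\rho\le1-m$. By (iii), the unconstrained least-squares fits lie strictly inside the certified class $\{r_j>0,\ \rho_N<1-m\}$. They are therefore exactly the least-squares fits in that class, and certified training has the same bias.
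\end{remark}

\section{The fourth-root law and the resolution limit}
\label{sec:rates}

From now on $k=ag_{\alpha,\theta}$ with $a>0$, so that $\rho=a\theta^{\alpha-1}/c$. The parameters $\alpha,\theta,c,T$ are fixed. All estimates are uniform for $\rho$ in compact subsets of $(0,\infty)$ and over the choice of least-squares fit.

\begin{theorem}[Exact bias of the least-squares fit]
\label{thm:bias}
For all large $N$, every least-squares fit belongs to $\mathcal M_\theta$. As $N\to\infty$,
\[
\rho-\rho_N\sim2\rho\sin(\pi\alpha)\,
\exp\!\Big(-\sqrt{8\theta T}\,\big[(5-2\alpha)N\big]^{1/4}\Big).
\]
\end{theorem}

To leading order, the relative bias depends neither on the gain nor on the damping. The next theorem compares it with the ambiguity present in the data.

\begin{theorem}[Exact resolution limit]
\label{thm:modulus}
As $\eps\to0$,
\[
\sup\big\{|\rho(\wt k)-\rho|:\ \wt k\in\mathcal M_\theta,\ \|R-R_{\wt k}\|\le\eps\big\}
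\sim\Omega(\eps):=2\rho\sin(\pi\alpha)\exp\!\Big(-\sqrt{\tfrac{8\theta T}{\pi}\log\tfrac1\eps}\Big).
\]
The least-squares fits are asymptotically extremal: $\rho-\rho_N\sim\Omega(\eps_N)$.
\end{theorem}

\begin{corollary}[False certification of an unstable system]
\label{cor:false}
Let $\rho=1+\eta$ and
\[
N_*(\eta)=\frac{\log^4(1/\eta)}{64\,(5-2\alpha)\,\theta^2T^2}.
\]
There is an $N_0$ such that the following holds for each $\delta\in(0,1)$ and all sufficiently small $\eta>0$. Every least-squares fit with $N_0\le N\le(1-\delta)N_*$ is strictly subcritical, and every one with $N\ge(1+\delta)N_*$ is supercritical.
\end{corollary}

\begin{proof}
For $N\ge N_0$ and $\rho\in[1,2]$, Theorem~\ref{thm:bias} puts $\rho-\rho_N$ within a constant factor of $\eta^{(N/N_*)^{1/4}}$. Compare this with $\eta$.
\end{proof}

Both theorems follow from two propositions. The first concerns the inside of the window and is proved in Appendix~\ref{app:window}.

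\begin{proposition}[Error and crossing times]
\label{prop:window}
Put $L_N=\log(1/\eps_N)$. The least-squares fits satisfy
\[
\textup{(i)}\ \ L_N=\pi\sqrt{(5-2\alpha)N}+O(\log N),\qquad
\textup{(ii)}\ \ \sum_{j=1}^{2N}t_j\le\frac{TL_N}{\pi}+O(\log^2N).
\]
\end{proposition}

The sum of the crossing times is the horizon up to which the fit follows the truth. To obtain the constant in Theorem~\ref{thm:bias}, its upper bound must be accurate to $o(N^{1/4})$. We get this accuracy from stationarity and a Riccati equation for the fractional resolvent. The second proposition concerns extrapolation and is proved in Appendix~\ref{app:extrap}.

\begin{proposition}[From the window to zero frequency]
\label{prop:extrap}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=0.85cm]
\item Uniformly over $\wt k\in\mathcal M_\theta$ with $\|R-R_{\wt k}\|\le\eps$, we have $|\rho(\wt k)-\rho|\le(1+o(1))\Omega(\eps)$.
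\item For large $N$, least-squares fits have $r_1>\theta$ and $\rho-\rho_N\ge(1-o(1))\Omega(\eps_N)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:bias} and~\ref{thm:modulus}]
By Proposition~\ref{prop:extrap}(ii), $k_N\in\mathcal M_\theta$ for large $N$. Part (i) then applies to $k_N$ and gives $\rho-\rho_N\sim\Omega(\eps_N)$. By Proposition~\ref{prop:window}(i), $\sqrt{L_N/\pi}=[(5-2\alpha)N]^{1/4}+o(1)$. This proves Theorem~\ref{thm:bias}.

The upper bound in Theorem~\ref{thm:modulus} is Proposition~\ref{prop:extrap}(i). For the lower bound, take the least $N$ with $\eps_N\le\eps$. Then $0\le L_N-\log(1/\eps)\le L_N-L_{N-1}=O(\log N)=o(\sqrt{L_N})$, so $\Omega(\eps_N)\sim\Omega(\eps)$.
\end{proof}

\begin{remark}[Networks]
In a commuting network the intensity block splits into modal copies of \eqref{eq:volterra}, and the squared Hilbert--Schmidt loss is the sum of the modal losses. If each mode has its own rational kernel, the results apply to every excitatory mode.
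\end{remark}

\section{Discussion and limitations}
\label{sec:discussion}

Reaching a tolerance $\eta$ takes on the order of $\log^2(1/\eta)$ poles for the response and $\log^4(1/\eta)$ poles for the branching ratio. The second count is not a limit of expressivity, since a single pole can match $\rho$ exactly. It arises because a finite window constrains the kernel mass weakly, and least squares uses all of the remaining freedom in the optimistic direction. For scale, the benchmark of \citep{herrera2026flno} has $(\alpha,\theta,T,\rho)=(0.65,0.12,9.6,0.9)$. There $\Omega(10^{-4})\approx9\times10^{-3}$ and $\Omega(10^{-16})\approx5\times10^{-5}$. These are values of the leading term, not error bounds at finite $\eps$.

The results also explain the better identification achieved by the fractional layer. The functions $k$, $k\log t$ and $tk$ are linearly independent, and convolution with $R*R$ is injective on $(0,T)$. Within the three-parameter family, $\rho$ is therefore locally a Lipschitz function of the response. Theorem~\ref{thm:modulus} shows that this precision comes from the parametric assumption. Over $\mathcal M_\theta$ there is no H\"older bound of any order.

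Our loss is the continuous-time population loss with white forcing. We do not cover colored forcing, finite samples, or training stopped before stationarity. The runs in \citep{herrera2026flno} use smooth forcing, finitely many trajectories and an epoch cap. Their rational fits underestimate $\rho$ at $0.90$ and $0.97$ but overestimate it at $0.70$, and we do not claim to predict those numbers. Theorem~\ref{thm:bias} concerns global minimizers and $\theta>0$. Signed residues, kernels shared between modes, and the rate for untempered power-law memory are not treated.

\appendix

\section{Proof of Proposition~\ref{prop:window}}
\label{app:window}

In Appendices~\ref{app:window} and~\ref{app:extrap} we take $T=1$. Rescaling time replaces $\theta$ by $\theta T$, preserves $\rho$, and shifts $\log(1/\eps)$ by a constant, so nothing is lost. The letter $C$ denotes constants that depend only on the fixed parameters and the compact range of $\rho$.

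The function $D(\xi)=\xi+c-a(\xi+\theta)^{\alpha-1}$ has exactly one zero off the cut, at $-s_*>-\theta$. By Stieltjes inversion, $\nu$ consists of an atom at $s_*<\theta$ and, at $s=\theta+x$ with $x>0$, the density
\begin{equation}
\label{eq:density}
w(x)=\frac{a\sin(\pi\alpha)\,x^{\alpha-1}}{\pi\,|D(-\theta-x+i0)|^2}\asymp\min(x^{1-\alpha},x^{\alpha-3}).
\end{equation}
Here we used $|D(-\theta-x+i0)|\asymp x^{\alpha-1}+x$. By Lemma~\ref{lem:mk}(b), a stationary fit has $s_0>s_*$ and $s_1>\theta$.

A \emph{Blaschke product} will mean $b(t)=\prod_j(t-p_j)/(t+p_j)$ with finitely many $p_j>0$. On the imaginary axis,
\begin{equation}
\label{eq:phase}
b(iy)=\exp\Big(2i\sum_j\arctan(p_j/y)\Big).
\end{equation}
Put $\gamma(v)=\log\coth(|v|/2)$, so that $\int_\R\gamma=\pi^2/2$, and put
\[
G(t,p)=\log\frac{t+p}{|t-p|}=\gamma\big(\log(t/p)\big),\qquad \kappa=\tfrac52-\alpha .
\]

\begin{lemma}[Pointwise bounds]
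\label{lem:point}
Let $E$ be the difference of the Laplace transforms of two probability measures on $[-C,\infty)$. If $\|E\|\le e^{-L}$ and $L\ge1$, then
\[
|E^{(j)}(t)|\le CL^{2j+2}\,t^{-j-1/2}e^{-L}\qquad(0<t\le1,\ j=0,1,2).
\]
\end{lemma}

\begin{proof}
The function $v\mapsto E(tv)$ is analytic and bounded by $C$ on $|v-\frac34|<\frac34$. So a Taylor polynomial $p$ of degree $n\le CL$ approximates it on $[\frac12,1]$, with two derivatives, to within $e^{-L}$. Since $1-v\le1-tv$, we get $\int_{1/2}^1(1-v)p^2\,dv\le Ce^{-2L}/t$. Markov's inequality gives $\max|p^{(j)}|\le Cn^{2j}\max|p|$. It also shows that $|p|\ge\frac12\max|p|$ on an interval of length at least $1/(Cn^2)$. Hence $\max|p|\le Cn^2t^{-1/2}e^{-L}$.
\end{proof}

\begin{lemma}[Blaschke products as perturbations of $\nu$]
\label{lem:blaschke}
Let $h(t)=e^{-\theta t}t^{2-\alpha}(1+t)^{-4}$, and let $b$ be a Blaschke product of degree at most $2N$. Then $h(t)b(t)=\int e^{-st}m\,d\nu$ with $|m|\le CN^3$ and $\int m\,d\nu=\int sm\,d\nu=0$.
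\end{lemma}

\begin{proof}
Put $q(y)=(iy)^{2-\alpha}(1+iy)^{-4}b(iy)$. By \eqref{eq:phase},
\[
|q^{(j)}(y)|\le CN^j|y|^{2-\alpha-j}(1+|y|)^{-4}\qquad(j\le3).
\]
The inverse Laplace transform of $e^{\theta t}hb$ is $\check q(x)=(2\pi)^{-1}\int e^{ixy}q(y)\,dy$. It vanishes for $x\le0$, and $\int|yq|\le C$, so $|\check q(x)|\le Cx$. For $x\ge1$, cut off smoothly at $|y|\asymp1/x$ and integrate the outer part by parts three times. This gives $|\check q(x)|\le CN^3x^{\alpha-3}$. Take $m(\theta+x)=\check q(x)/w(x)$ and $m(s_*)=0$, and use \eqref{eq:density}. The two moments vanish because $hb$ and $(hb)'$ vanish at $0$.
\end{proof}

\subsection*{Part (i): the error}

\emph{A good competitor.} Let $n=2N$, $V=\pi\sqrt{n/\kappa}-\log n$ and $v(x)=-V+\pi\sqrt{x/\kappa}$. Let $b$ have the zeros $p_j=e^{v(j)}$, $1\le j\le n$. Then $p_1\asymp e^{-V}$, $p_n=n$ and $p_{j+1}/p_j\le C$.

The truncation $\gamma_n=\min(\gamma,\log n)$ is even and unimodal, and has integral $\pi^2/2-O(1/n)$. Comparing a sum with an integral, we get for $-V\le y\le0$
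\[
-\log|b(e^y)|\ge\frac{2\kappa}{\pi^2}\int_{-V}^{\log n}\gamma_n(y-v)(v+V)\,dv-2\log n
\ge\kappa(y+V)-2\log n-C .
\]
In the last step we extended the integral to $\R$. The added part is negative on the left and $O(1)$ on the right. Thus
\begin{equation}
\label{eq:newman}
t^\kappa|b(t)|\le Cn^2e^{-\kappa V}\qquad(e^{-V}\le t\le1).
\end{equation}

There is a positive measure $\wt\nu$ with $N+1$ atoms in $[s_*,\infty)$ that gives the functions $1,s,e^{-p_1s},\dots,e^{-p_ns}$ the same integrals as $\nu$. Indeed, finitely many integrals of a finite positive measure can be matched by a finitely supported one \citep{richter1957}. Applying this to $\nu|_{(\theta+1,\infty)}$ reduces the problem to a compact interval. There, for a Chebyshev system of $2N+2$ functions, a measure with infinite support has a representation by $N+1$ interior atoms \citep[Ch.~II]{karlin1966}. By Lemma~\ref{lem:nu}, $\wt\nu$ comes from a kernel in $\mathcal K_N$. Let $\wt E$ be the error of its response.

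With $\Psi(z)=e^{-z}-1+z$ we have
\[
e^{s_*z}\wt E(z)=\int\Psi\big((s-s_*)z\big)\,d(\nu-\wt\nu),
\]
and $|\Psi(z)|\le C\Psi(|z|)$ for $\Re z\ge0$. By \eqref{eq:density}, $\int\Psi((s-s_*)t)\,d\nu\le Ct^{2-\alpha}$ for $t>0$. The same integral against $\wt\nu$ is increasing in $t$ and takes the same values at the $p_j$. It is therefore at most $C(t+p_1)^{2-\alpha}$ for $t\le1$. Also $|e^{s_*z}\wt E(z)|\le2$. Hence $|e^{s_*z}\wt E(z)|\le C|z+p_1|^{2-\alpha}$ in the right half-plane. Dividing by $(z+p_1)^{2-\alpha}b(z)$ and applying the maximum principle gives
\[
|\wt E(t)|\le C(t+p_1)^{2-\alpha}|b(t)|\qquad(0<t\le1).
\]
By \eqref{eq:newman}, $\eps_N^2\le Cn^4Ve^{-2\kappa V}$. This means $L_N\ge\pi\sqrt{2\kappa N}-O(\log N)$.

\emph{The converse.} From now on $E=R-R_N$ is the error of a least-squares fit, $\eps=\eps_N$, $L=L_N$, and $B$ is the Blaschke product with zeros $t_1,\dots,t_{2N}$. Lemmas~\ref{lem:blaschke} and~\ref{lem:mk}(c) give $h|B|\le CN^3|E|$. With Lemma~\ref{lem:point},
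\[
-\log|B(t)|\ge L'-\kappa\log(1/t)\quad(0<t\le1),\qquad L'=L-2\log L-3\log N-C .
\]
Since $-\log|B|\ge0$,
\[
\pi^2N=\int_0^\infty-\log|B(t)|\,\frac{dt}t\ge\frac{(L'_+)^2}{2\kappa}.
\]
Hence $L\le\pi\sqrt{2\kappa N}+O(\log N)$, which proves (i).

\subsection*{Part (ii): the crossing times}

\emph{Step 1: the error does not concentrate at the origin.} We claim that, for a constant $\tau\in(0,1)$,
\begin{equation}
\label{eq:spread}
\int_\tau^1(1-t)E^2\,dt\ge\frac{\eps^2}{CN^2}.
\end{equation}
The operator $Y=(\xi+\theta)\partial_\xi+1-\alpha$ annihilates $\wh k$. Substituting $\wh k_N=\xi+c-1/\wh R_N$ gives
\[
\wh R_N^2\,Y\wh k_N=(\xi+\theta)\partial_\xi\wh R_N-(1-\alpha)\wh R_N+\big[(2-\alpha)\xi+\theta+(1-\alpha)c\big]\wh R_N^2 .
\]
The left side is the transform of an element of $\mathcal T$. The same expression formed with $R$ vanishes. Subtracting the two and inverting the transform shows that
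\[
-tE'+(2-\alpha)E-\theta tE+q*E\in\mathcal T,
\]
where $q=(2-\alpha)(R+R_N)'+[\theta+(1-\alpha)c](R+R_N)$. Both relaxation measures have mean $c$ and support in $[s_*,\infty)$, so $|q|\le C$ on $[0,1]$.

Put $J=\int_0^1tE^2\,dt$. Then $\int_0^1E^2=\eps^2+J$, and so $|q*E(t)|\le C\sqrt{t(\eps^2+J)}$. Integration by parts gives $\langle E,-tE'\rangle=\frac12(\eps^2-J)$. Orthogonality to $\mathcal T$ now yields
\[
\kappa\eps^2=\tfrac12J+\theta\langle E,tE\rangle-\langle E,q*E\rangle\le CJ+C\sqrt{J(\eps^2+J)} .
\]
Hence $J\ge\eps^2/C$. Since $\int_0^\tau tE^2\le\tau\eps^2/(1-\tau)$, a small constant $\tau$ gives $\int_\tau^1E^2\ge\eps^2/C$. By Lemma~\ref{lem:point} and (i), $|E|\le CN\eps$ on $[\tau,1]$. So at least half of the last integral comes from $1-t\ge1/(CN^2)$. This proves \eqref{eq:spread}.

\emph{Step 2: removing a block of zeros.} A \emph{block} is a set $\mathcal J$ of an even number of consecutive zeros $t_j$ whose sum is at least $3\tau^{-1}\log N$. We claim that, for large $N$, the convex hull $I$ of each block contains a point $x_{\mathcal J}$ with
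\begin{equation}
\label{eq:block}
\sum_{t_j\notin\mathcal J}G(x_{\mathcal J},t_j)\le L .
\end{equation}
Let $b$ be the Blaschke product of $\mathcal J$ and put $f=hB/b$. By Lemma~\ref{lem:blaschke} and \eqref{eq:dual},
\[
\langle E,f\rangle=\int Fm\,d\nu=\int\Phi m\,d\nu\le CN^3\eps^2 .
\]
On $[\tau,1]$ we have $|b|\le\exp(-2\tau\sum_{\mathcal J}t_j)\le N^{-6}$. The maximum principle, applied to $e^{s_*z}E(z)/B(z)$, gives $|E|\le C|B|$ on $(0,1]$. Therefore $|f|\ge N^6|E|/C$ on $[\tau,1]$, and \eqref{eq:spread} gives $\langle|E|,|f|\rangle\ge N^4\eps^2/C$.

Outside $I$ we have $Ef\ge0$, because $E$ has the sign of $B$ and $b>0$ there. Comparing the two estimates gives $\int_I(1-t)|Ef|\,dt\ge N^4\eps^2/C$ for large $N$. By Cauchy--Schwarz, $\max_I|B/b|\ge\eps$. This is \eqref{eq:block}.

\emph{Step 3: convexity.} Fix $x\in(0,1)$ different from the $t_j$. Let $\mathcal J_+$ be the shortest block that begins at the first zero to the right of $x$ and extends to the right. If there is no such block, let $\mathcal J_+$ consist of all zeros to the right of $x$. Define $\mathcal J_-$ symmetrically, and put $\mathcal J(x)=\mathcal J_-\cup\mathcal J_+$. The zeros in $\mathcal J(x)$ have sum at most $C\log N$.

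We claim that $P(t)=\sum_{t_j\notin\mathcal J(x)}G(t,t_j)$ satisfies $P(x)\le L$. If both $\mathcal J_\pm$ are blocks, then $P\le L$ at the two points $x_{\mathcal J_\pm}$, and $P$ is convex in $\log t$ between them. If only one of them is a block, all the remaining zeros lie beyond it, so $P$ decreases as $t$ moves from that block towards $x$. If neither is a block, then $P=0$.

\emph{Step 4: averaging.} Let $d\zeta(x)=x\,dx/(\pi\sqrt{1-x^2})$ on $(0,1)$. Its mass is $1/\pi$. The classical formula for the logarithmic potential of the first Chebyshev polynomial gives
\[
\int G(x,t)\,d\zeta(x)=-\frac1\pi\int_{-1}^1\log|t-x|\,\frac{x\,dx}{\sqrt{1-x^2}}=t\qquad(0<t\le1).
\]
By Step 3,
\[
\sum_jt_j\le\frac L\pi+\int\sum_{t_j\in\mathcal J(x)}G(x,t_j)\,d\zeta(x).
\]
The regions $|x-t_j|<N^{-3}$ contribute $O(N\cdot N^{-3/2}\log N)$ in total. Elsewhere $G(x,t_j)\le C(t_j/x)\log N$. Since $\int x^{-1}d\zeta=\frac12$, the last integral is $O(\log^2N)$. \qed

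\section{Proof of Proposition~\ref{prop:extrap}}
\label{app:extrap}

It suffices to consider a sequence of problems along which $\eps=e^{-L}\to0$ and the gain $a$ converges. The competitor $\wt k$ is either an element of $\mathcal M_\theta$ or a least-squares fit. Its relaxation measure is $\wt\nu$, and $E=R-R_{\wt k}$ satisfies $\|E\|\le\eps$. In both cases $\wt\nu$ has at most one support point below $\theta$.

\subsection*{Removing the dominant mode}

The responses are convex, so convergence in norm implies pointwise convergence on $(0,1)$. By the continuity theorem for Laplace transforms, $\wt\nu$ and $\nu$ have the same weak limit. Hence $\wt\nu$ eventually has exactly one support point $s_0<\theta$, and $s_0-s_*\to0$. Put
\[
u=(\partial_t+s_*)(\partial_t+s_0)E,\qquad
U(t)=e^{\theta t}u(t)=\int_{[0,\infty)}e^{-xt}\,d(\omega-\wt\omega)(x).
\]
Here $\omega$ and $\wt\omega$ are the positive measures $(s-s_*)(s-s_0)\nu$ and $(s-s_*)(s-s_0)\wt\nu$, written in the variable $x=s-\theta$. Both integrate $(1+x)^{-2}$ to at most $C$.

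At the limiting gain, define
\[
W(x)=(\theta+x-s_*)^2w(x),\qquad Q(\xi)=\frac{\xi+s_*}{D(\xi)},\qquad
H(z)=\frac{a\sin\pi\alpha}{\pi}\,z^{1/2-2\alpha}\,Q(z^{-2}-\theta)^2 .
\]
By \eqref{eq:density}, $W(x)\asymp\min(x,1/x)^{1-\alpha}$, and $d\omega=(1+o(1))W\,dx$ uniformly in $x$. Also $\int A\,d\wt\omega\to\int AW\,dx$ for every continuous, rapidly decreasing $A$.

The function $H$ is analytic and zero-free on $\{\Re z\ge0\}\setminus\{0\}$, and positive on $(0,\infty)$. Both $H$ and $1/H$, and each of their derivatives, are bounded there by powers of $|z|+1/|z|$. With $z_0=\theta^{-1/2}$,
\begin{equation}
\label{eq:outer}
y^{3/2}|H(iy)|=W(y^{-2})\quad(y>0),\qquad
\mathcal A:=2\pi z_0^{3/2}H(z_0)\sim2\rho\sin(\pi\alpha)\,c\,Q(0)^2 .
\end{equation}

Since $E(0)=E'(0)=0$, analytic continuation from large $\xi$ gives
\begin{equation}
\label{eq:uhat}
\wh u(\xi)=(\xi+s_*)(\xi+s_0)\wh E(\xi)
=(\xi+s_*)\wh R(\xi)\cdot(\xi+s_0)\wh R_{\wt k}(\xi)\cdot\wh{(k-\wt k)}(\xi)
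\end{equation}
for $\xi>-\theta$. At $\xi=0$ the middle factor equals $\wt\nu(\{s_0\})+\int_{[\theta,\infty)}(s_0/s)\,d\wt\nu$. It tends to $Q(0)>0$, as does the first factor. So for $\wt k\in\mathcal M_\theta$,
\begin{equation}
\label{eq:mass}
\int_0^\infty u\,dt=(1+o(1))\,c\,Q(0)^2\big(\rho-\rho(\wt k)\big).
\end{equation}
This relation does not degenerate at $\rho=1$.

The window contributes little to \eqref{eq:mass}. Put $\eta=\eps^{1/3}$. By convexity of both responses and \eqref{eq:density},
\[
\int_0^\eta|E''|\le2\int_0^\eta R''+|E'(\eta)|\le C\eta^{1-\alpha}+|E'(\eta)| .
\]
Lemma~\ref{lem:point} bounds $|E'(\eta)|+\int_\eta^1|E''|$ by $CL^6\eps^{1/2}$. Since $|E|$ and $|E'|$ are at most $\int_0^1|E''|$ on $[0,1]$,
\begin{equation}
\label{eq:inside}
\int_0^1|u|\,dt\le C\eps^{(1-\alpha)/3}.
\end{equation}

\subsection*{Two asymptotic tools}

For a fixed $\delta>0$ let $\chi(z)=\exp(-\delta(z^{1/2}+z^{-1/2}))$. In the closed right half-plane $|\chi|\le1$, and $\chi$ vanishes faster than any power at $0$ and $\infty$. Constants may now depend on $\delta$. Laplace's method gives, as $M\to\infty$,
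\begin{equation}
\label{eq:laplace}
2\sqrt{\pi M}\int_0^\infty H(z)\chi(z)^{\pm1}e^{-M(\theta z+1/z)}\,dz\sim\mathcal A\,\chi(z_0)^{\pm1}e^{-2M\sqrt\theta}.
\end{equation}
The part outside $[z_0/2,2z_0]$ is exponentially smaller.

Let $\mathcal F$ be the space of Schwartz functions on $\R$ that vanish to infinite order at $0$ and satisfy $\phi(-y)=\overline{\phi(y)}$.

\begin{lemma}[Uniform stationary phase]
\label{lem:phase}
Let $M\ge1$, let $\phi$ range over a bounded subset of $\mathcal F$, and let $r$ be real and odd with $|r^{(j)}(y)|\le C_jM^{-1}|y|^{-3-j}$ for all $j\ge0$. Put
\[
I_M[\phi](x)=\frac{\sqrt M}{2\pi}\int_\R e^{iM(xy+1/y)+ir(y)}\phi(y)\,dy .
\]
Then, uniformly for $x>0$,
\[
I_M[\phi](x)=\pi^{-1/2}x^{-3/4}\,\Re\big[e^{2iM\sqrt x+i\pi/4}\phi(x^{-1/2})\big]+O\big(M^{-1}(1+x)^{-3}\big).
\]
If $I_M[\phi](0)=0$, the error is $O(M^{-1}\min(x,x^{-3}))$.
\end{lemma}

\begin{proof}
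The functions $\phi e^{ir}$ form a bounded subset of $\mathcal F$. Using them in place of $\phi$ changes the main term by $O(M^{-1}\min(x,1/x)^3)$. So we may take $r=0$.

By symmetry, the integral is twice the real part of the integral over $y>0$. Substitute $y=e^{v+v_0}$ with $e^{v_0}=x^{-1/2}$. That integral becomes $\int e^{i\lambda\cosh v}g(v+v_0)\,dv$, where $\lambda=2M\sqrt x$ and $g(v)=e^v\phi(e^v)$. Every derivative of $g$ decays faster than any exponential.

Split the integral with a fixed cutoff at $v=0$. By stationary phase \citep[Thm.~7.7.5]{hormander1990}, the inner part equals
\[
\sqrt{2\pi/\lambda}\,e^{i\lambda+i\pi/4}g(v_0)+O(\lambda^{-3/2}e^{-8|v_0|}).
\]
For $\lambda\le1$ this estimate is trivial. Three integrations by parts bound the outer part by
\[
C\lambda^{-3}\int e^{-3|v|-4|v+v_0|}\,dv\le C\lambda^{-3}e^{-3|v_0|}.
\]
The total error in $I_M[\phi]$ is therefore
\begin{equation}
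\label{eq:sperror}
O\big(M^{-1}\min(x,1/x)^3+M^{-5/2}(1+x)^{-3}\big).
\end{equation}
This proves the first claim, and the second for $x\ge1/M$. For $x\le1/M$, apply \eqref{eq:sperror} to $\partial_xI_M[\phi]=MI_M[iy\phi]$. It gives $|\partial_xI_M[\phi]|\le CM(x^3+M^{-5/2})\le C/M$. So if $I_M[\phi](0)=0$, both $I_M[\phi](x)$ and the main term are $O(x/M)$.
\end{proof}

\subsection*{Part (i): the upper bound}

Put $M^2=2L/\pi$ and $\mathcal B(t)=\exp(-M^2\arcsin(1/t))$. This function is analytic in the right half-plane slit along $(0,1]$, where $e^{-L}\le|\mathcal B|\le1$. We have $0<\mathcal B(t)\le e^{-M^2/t}$ for $t>1$. On the imaginary axis,
\[
\mathcal B(iMy)=\exp\big(iM^2\operatorname{arsinh}(1/(My))\big)=e^{iM/y+ir(y)},
\]
with $r$ as in Lemma~\ref{lem:phase}.

Let $\varphi=\chi/H$, $x\ge0$ and $z>1/M$. Integrate
\[
Z\longmapsto\frac{e^{-xMZ}\varphi(Z)}{\mathcal B(MZ)}\,\frac{2z}{Z^2-z^2}
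\]
around the right half-plane slit along $(0,1/M]$. The residue theorem gives
\[
\frac{e^{-xMz}\varphi(z)}{\mathcal B(Mz)}=M^{-1/2}I_M[\phi_z](x)+\int_0^1e^{-xt}j_z(t)\,dt,
\qquad\phi_z(y)=\frac{2z\,\varphi(-iy)}{y^2+z^2}.
\]
The jump term $j_z$ does not depend on $x$, and $|j_z(t)|\le e^L\varphi(t/M)/(Mz-t)$. The functions $\phi_z$, $z>0$, form a bounded subset of $\mathcal F$.

Integrate this identity against $\omega-\wt\omega$. Fubini's theorem applies because $\varphi$ vanishes to infinite order at $0$. On $(0,1]$ we have $|U(t)|\le CM^{12}t^{-5/2}e^{-L}$ by Lemma~\ref{lem:point}, and $\varphi(t/M)\le C(t/M)^{13}$. Hence
\begin{equation}
\label{eq:cauchy}
\frac{U(Mz)\varphi(z)}{\mathcal B(Mz)}=\frac{\Lambda(z)}{\sqrt M}+O\Big(\frac1M\log\frac{Mz}{Mz-1}\Big),
\qquad\Lambda(z)=\int I_M[\phi_z]\,d(\omega-\wt\omega).
\end{equation}

By Lemma~\ref{lem:phase}, $|\Lambda(z)|\le C$ for all $z$. Now let $z$ range over $[z_0/2,2z_0]$. The integral against $\omega$ tends to zero by the Riemann--Lebesgue lemma. Since $\wt\omega$ is positive, the integral against it has modulus at most $\int A_z\,d\wt\omega+o(1)$, where $A_z(x)=\pi^{-1/2}x^{-3/4}|\phi_z(x^{-1/2})|$. By \eqref{eq:outer} and the substitution $x=y^{-2}$,
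\[
\int A_z\,d\wt\omega\longrightarrow\int A_zW\,dx
=\frac1{\sqrt\pi}\int_0^\infty\frac{4z\,|\chi(iy)|}{y^2+z^2}\,dy\le2\sqrt\pi .
\]
Both limits are uniform in $z$ by compactness. So $|\Lambda|\le2\sqrt\pi+o(1)$ on $[z_0/2,2z_0]$.

By \eqref{eq:inside} and \eqref{eq:cauchy}, $\int_0^2|u|=O(e^{-M^2/C})$. For $t=Mz\ge2$ we use \eqref{eq:cauchy} and \eqref{eq:laplace}. Together these give
\[
\int_0^\infty|u|\,dt\le(1+o(1))\,\mathcal A\,\chi(z_0)^{-1}e^{-2M\sqrt\theta}.
\]
Here $2M\sqrt\theta=\sqrt{8\theta L/\pi}$. Apply \eqref{eq:outer} and \eqref{eq:mass}, and then let $\delta\to0$. This proves (i).

\subsection*{Part (ii): the lower bound}

Now $\wt k=k_N$ is a least-squares fit and $L=L_N$, so $\wt\omega$ has $N$ atoms. The zeros of $E$ are $0,0,t_1,\dots,t_{2N}$. Two applications of Rolle's theorem give $2N$ distinct zeros $t_j'\in(0,t_j)$ of $U$. By Lemma~\ref{lem:mk}, $U>0$ on $[1,\infty)$.

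Let $b$ be the Blaschke product with the zeros $t_j'$, and put $\Sigma=\sum_jt_j'$. By Proposition~\ref{prop:window} we can choose
\[
M^2=\frac{2L}\pi+C\log^2N\ge2\Sigma,\qquad\text{and then}\qquad M=\sqrt{2L/\pi}+o(1).
\]
For each fixed $j\ge1$ put $b_j(t)=b(t)\exp(-(j^2M^2-2\Sigma)/t)$. Since $\sum_i(t_i')^3\le\Sigma\le M^2$, formula \eqref{eq:phase} gives $b_j(ijMy)=e^{ijM/y+ir(y)}$ with $r$ as in Lemma~\ref{lem:phase}. For the same reason $b_j(Mz)\sim e^{-j^2M/z}$ uniformly on $[z_0/2,2z_0]$.

We now build a function that vanishes at the $t_j'$ and whose inverse transform is essentially at most $W$. A single oscillation of amplitude $W$ would give only half of the constant. Adding higher harmonics lets the first harmonic have amplitude close to $2W$.

Fix $n\ge2$. For $y>0$ let
\[
\vartheta(y)=e^{i\pi/4}\chi(iy)\,H(iy)/|H(iy)|,\qquad\vartheta(-y)=\overline{\vartheta(y)} .
\]
Then $|\vartheta|\le1$. As a function of $1/y\in\R$, it is continuous and vanishes at infinity. It can therefore be approximated uniformly by $\psi(iy)$, where $\psi(z)=\int\beta(v)e^{-v/z}dv$ and $\beta$ is real, continuous and compactly supported. For $1\le j<n$ define
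\[
f_j(t)=\frac{2\sqrt\pi}{\sqrt{jM}}\,\big(\chi H\psi^{j-1}\big)\Big(\frac t{jM}\Big)\,b_j(t).
\]
We have $|\psi(z)|\le Ce^{C\Re(1/z)}$ for $\Re z\ge0$. For $j\ge2$ and large $M$, the exponential factor in $b_j$ absorbs this growth. So each $f_j$ is bounded, analytic and rapidly decreasing in the right half-plane. It is the Laplace transform of a continuous function $\check f_j$ that vanishes for $x\le0$.

By Fourier inversion, $\check f_j=I_{jM}[\phi]$ with $\phi(y)=2\sqrt\pi(\chi H\psi^{j-1})(iy)$. The second claim of Lemma~\ref{lem:phase} and \eqref{eq:outer} give, uniformly in $x=y^{-2}>0$,
\[
\frac{\check f_j(x)}{W(x)}=2\,\Re\big[e^{2ijM\sqrt x}\,\vartheta(y)\,\psi(iy)^{j-1}\big]+O(1/M).
\]
Positivity of the Fej\'er kernel says that
\[
2\,\Re\sum_{j=1}^{n-1}(-1)^{j-1}\Big(1-\frac jn\Big)\Theta^j\le1\qquad(|\Theta|\le1).
\]
Apply this with $\Theta=e^{2iM\sqrt x}\vartheta(y)$, and put $f=\sum_{j<n}(-1)^{j-1}(1-j/n)f_j$. If $\psi$ is chosen close enough to $\vartheta$, independently of $N$, then $\check f\le(1+1/n+o(1))W$.

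The function $f$ vanishes at every $t_j'$, and $\check f/W$ is bounded. Lemma~\ref{lem:mk}(c) therefore gives $f\le(1+1/n+o(1))U$ on $[1,\infty)$. For $z\in[z_0/2,2z_0]$ the terms with $j\ge2$ are exponentially smaller than the first, and so
\[
U(Mz)\ge\Big(\frac{n-1}{n+1}-o(1)\Big)\frac{2\sqrt\pi}{\sqrt M}\,\chi(z)H(z)e^{-M/z}.
\]
Integrate with \eqref{eq:laplace}, using $U>0$ on the rest of $[1,\infty)$. Letting $n\to\infty$ and $\delta\to0$ afterwards, we obtain
\begin{equation}
\label{eq:lower}
\int_1^\infty u\,dt\ge(1-o(1))\,\mathcal A\,e^{-\sqrt{8\theta L/\pi}}.
\end{equation}
By \eqref{eq:inside}, the same bound holds for $\int_0^\infty u$.

It remains to locate the poles. Since $U\ge u>0$ on $[1,\infty)$, the estimates \eqref{eq:inside} and \eqref{eq:lower} give $\int_0^\infty U>0$ for large $N$. Let $\xi\downarrow-\theta$ in \eqref{eq:uhat}. As $\wh R(\xi)\to0$,
\[
0<\int_0^\infty U\,dt=-(\theta-s_*)(\theta-s_0)\,\wh R_N(-\theta).
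\]
The function $s\mapsto\wh R_N(-s)$ increases on $(s_0,s_1)$, which contains $\theta$, and it vanishes at $r_1$. Hence $r_1>\theta$, that is, $k_N\in\mathcal M_\theta$. Now \eqref{eq:outer}, \eqref{eq:mass} and \eqref{eq:lower} prove (ii). \qed

\section{Remaining proof: Theorem~\ref{thm:sign}(i)}
\label{app:exist}

By Lemma~\ref{lem:nu} we minimize over probability measures with mean $c$ and at most $N+1$ atoms. Along a minimizing sequence, the integral of $e^{-st}$ over $\{s<0\}$ is bounded for each $t<T$, because it increases with $t$. So the negative parts are uniformly integrable and the first absolute moments are bounded. A subsequence converges weakly to a probability measure $\nu_\circ$ with $n\le N+1$ atoms and mean $c_\circ\le c$. The responses converge pointwise on $[0,T)$ to its transform $R_\circ$. By Fatou's lemma, $E=R-R_\circ$ has norm at most the infimum $\eps_N$.

If $n=N+1$, no atom has escaped, so $c_\circ=c$. Then $\nu_\circ$ is an interior minimizer and hence a stationary fit. It remains to exclude every measure $\nu_\circ$ with $n\le N$ atoms, mean $c_\circ\le c$ and $\|E\|\le\eps_N$. Note that $E\not\equiv0$.

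\emph{Case $c_\circ=c$.} Add an atom of mass $\eta$ at an arbitrary $s$, multiply $\nu_\circ$ by $1-\eta$, and translate it by $\eta(c-s)/(1-\eta)$. This preserves mass and mean. Minimality at $\eta=0$ gives
\[
\big\langle E,\ e^{-st}-R_\circ+(s-c)tR_\circ\big\rangle\le0 .
\]
Integrating against $d\nu(s)$ yields $\|E\|^2\le0$, a contradiction.

\emph{Case $c_\circ<c$.} Put $s_\eta=c_\circ+(c-c_\circ)/\eta$. The measures $\nu_\eta=(1-\eta)\nu_\circ+\eta\delta_{s_\eta}$ are admissible, and their responses converge to $R_\circ$ as $\eta\to0$. The same construction applies to every $n$-atom probability measure near $\nu_\circ$. So $\nu_\circ$ is a local minimizer among these, with no constraint on the mean.

Put $F(s)=\langle E,e^{-s\,\cdot}\rangle$ and $\ell_0=\langle E,R_\circ\rangle$. Then $F-\ell_0$ has double zeros at the $n$ atoms. Since $E(0)=0$, Lemma~\ref{lem:mk} allows $E$ at most $2n-1$ sign changes. By (D2), $F'$ has at most $2n-1$ zeros, and Rolle's theorem places all of them between the first and last atoms, inclusive. So $F-\ell_0$ has constant sign and is strictly monotone beyond the last atom. It is nonnegative because $\int(F-\ell_0)\,d\nu=\|E\|^2$. As $F(+\infty)=0$, it follows that $\ell_0<0$. The squared loss of $\nu_\eta$ is then
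\[
\|E\|^2-2\eta\big(F(s_\eta)-\ell_0\big)+O(\eta^2)=\|E\|^2+2\eta\ell_0+o(\eta)<\eps_N^2
\]
for small $\eta$, a contradiction. \qed

\end{document}
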